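# Locating a discrete tree-shaped facility: A randomized approximation scheme with running time $\tilde O(n+1/\varepsilon^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subtree, made of whole edges of an $n$-node tree, is to be chosen so as to minimize the sum of weighted node distances under an upper bound on its length, or to maximize this sum under a lower bound. Tamir (1998) gave approximation schemes for both problems that run in $O(n^2/\varepsilon)$ time. For integer data we give a randomized scheme that runs in $\tilde O(n+1/\varepsilon^2)$ time and a deterministic scheme that runs in $\tilde O(n^{3/2}/\varepsilon)$ time. Both satisfy the length constraint exactly. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the largest input number.

*Keywords:* Facility location; Tree-shaped facility; Tree knapsack; Approximation schemes

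## 1. Introduction

Consider a tree $T=(V,E)$ on the nodes $v_1,\dots,v_n$. Every edge has a positive integer length, and every node $v_j$ carries a nonnegative integer weight $w_j$. By a *subtree* we always mean a discrete one, that is, a nonempty connected subgraph of $T$. For a subtree $Y$, write $L(Y)$ for the total length of its edges and $d(v_j,Y)$ for the distance from $v_j$ to the nearest node of $Y$. Put

$$F(Y)=\sum_{j=1}^n w_j\,d(v_j,Y).$$

For an integer $A$ with $0\le A\le L(T)$, the problems of this paper are

$$\text{Min } F(Y)\quad\text{s.t.}\quad L(Y)\le A,\quad Y\text{ a subtree of }T,\tag{1.1}$$

$$\text{Max } F(Y)\quad\text{s.t.}\quad L(Y)\ge A,\quad Y\text{ a subtree of }T.\tag{1.2}$$

The first places a desirable facility and the second an obnoxious one. Let $F^*$ be the optimal value and let $0<\varepsilon\le1$. We call a feasible $Y$ *$\varepsilon$-optimal* if $|F(Y)-F^*|\le\varepsilon F^*$.

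These models go back to Minieka [15] and Hakimi et al. [9]. On a star they are knapsack problems, so both are NP-hard [9]. Tamir [20] found $\varepsilon$-optimal subtrees in $O(n^2/\varepsilon)$ time, by combining constant factor heuristics with the left–right dynamic program of Johnson and Niemi [11]. We know of no published improvement of this bound. The left–right method has since been extended to other constraints on trees, with no gain for the present ones [13].

Much more has happened for the knapsack problem. Chen et al. [6] and Mao [14] reached the running time $\tilde O(n+1/\varepsilon^2)$. The exponent 2 can be replaced by the exponent $\rho$ of $(\min,+)$-convolution [7], which is now known to be below 2 for polynomially bounded integers [1]. These schemes regroup the items by profit and efficiency, and the constraints of a tree do not permit this. One can adapt the path decompositions of [2, 8], together with geometric rounding [5], to a tree. That approach spends a convolution at every node and leads to product bounds of the form $\tilde O(n/\varepsilon^{\rho})$.

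We show that the product can be replaced by a sum. For both (1.1) and (1.2), an $\varepsilon$-optimal subtree can be found

* with high probability in $\tilde O(n+1/\varepsilon^2)$ time, and
* deterministically in $\tilde O(n^{3/2}/\varepsilon)$ time

(Theorem 3.2). The output is always feasible. The first bound carries the knapsack bound of [6, 14] from stars to all trees, and it is nearly linear for $\varepsilon\ge n^{-1/2}$. Up to logarithmic factors, the second saves a factor of $\sqrt n$ over [20] for every $\varepsilon$. The smaller of the two is always $\tilde O(n/\varepsilon^{4/3})$. Unlike the operation count in [20], our bounds depend polylogarithmically on the largest input number. We do not match the subquadratic bound that [7] gives for the knapsack problem itself.

The main difficulty is that $T$ may have many branches, each with a long list of partial solutions, and we cannot afford to combine the lists inside all of them. Our main contribution, in Section 2.3, is a way to shorten these lists. We ignore the tree for a moment, throw the lists into random buckets, and solve a multiple-choice knapsack problem in each bucket. Only the large entries used by the bucket solutions are retained. An exchange argument shows that they suffice once the tree is restored.

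Several ingredients are known.

* Rounding many convex combinations at the price of one is the Shapley–Folkman lemma [19]. Keeping solutions on both sides of a discarded one, so that errors do not accumulate, is an idea from subset sum approximation [4, 12].
* The quadratic accuracy of chords of a convex curve is classical; see [17]. So are the greedy solutions of the continuous multiple-choice problem [18] and of its analogue on trees [10].
* Random buckets were used for subset sum and knapsack in [3, 8], and a random merging tree for the exact multiple-choice problem in [22].
* Merging along paths follows [2, 8], and the use of centroids follows [16, 20].

### 1.1. Notation and preprocessing

Throughout, $\tilde O$ suppresses factors polynomial in $\log n$ and in the bit length of the numbers involved. We may assume that $1/\varepsilon$ is an integer. If $M$ is the largest input number, all numbers then have $O(\log(nM/\varepsilon))$ bits.

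For adjacent nodes $u,v$, let $V(u,v)$ be the set of nodes on the side of $v$ when the edge $uv$ is removed, and let

$$D(u,v)=\sum_{v_j\in V(u,v)}w_j\,d(v_j,u).$$

Two passes over $T$ give all these numbers in $O(n)$ time. We use only the following two properties of the objective, in which the sums range over adjacent nodes:

$$F(Y)=\sum_{u\in Y,\ v\notin Y}D(u,v),\qquad g(u,v):=D(u,v)-\sum_{x\ne u}D(v,x)\ge0.\tag{1.3}$$

Thus adding a new node $v$ to a subtree that contains its neighbor $u$ lowers $F$ by $g(u,v)$. In particular $F$ is nonincreasing under inclusion, and $F(T)=0$. All values $F(\{v\})$ and $g(u,v)$ are obtained from $D$ in $O(n)$ time.

## 2. The rooted model

Let $P$ be a subtree and $c$ a node of $P$. The *rooted model* $(P,c)$ is (1.1) or (1.2) with the additional restriction $c\in Y\subseteq P$.

Root $P$ at $c$. For $v\ne c$, consider the edges above $v$ and above each of its descendants. Let $A_v$ be their total length and $m_v$ the sum of their values $g(\text{parent},\text{child})$. As in [20], we describe $Y$ by the set $S$ of nodes of $P$ that lie outside $Y$ and are adjacent to it. The sets that arise are exactly the *antichains* of the forest $P-c$, the sets in which no node is an ancestor of another. We have

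$$F(Y)=F(P)+\sum_{v\in S}m_v,\qquad L(Y)=L(P)-\sum_{v\in S}A_v.$$

Set $\ell_v=-A_v$ and $B=A-L(P)$ for (1.1). Set $\ell_v=A_v$ and $B=L(P)-A$ for (1.2). Both models then take the form

$$\text{Min or Max }\ m(S)=\sum_{v\in S}m_v\quad\text{s.t.}\quad \ell(S)=\sum_{v\in S}\ell_v\le B,\quad S\text{ an antichain}.\tag{2.1}$$

We treat (2.1) on an arbitrary rooted forest with $n$ nodes and integer data, assuming only that

$$m_v\ \ge\sum_{u\text{ a child of }v}m_u\qquad\text{for every }v.\tag{2.2}$$

For a leaf this says $m_v\ge0$. We are given $R\ge\tau>0$, and we seek a solution with additive error at most $\tau$, provided that the optimal value is at most $R$.

### 2.1. Operations on lists

A *point* $z=(m(z),\ell(z))$ has a *mass* $m(z)\ge0$ and a *load* $\ell(z)$. Node $v$ has the point $z_v=(m_v,\ell_v)$, and an antichain has the sum of the points of its nodes. A *list* is a finite family of integer points. It is *grounded* if it contains a point of mass zero. We write $\mu(X)$ for the largest mass in $X$, and $X+X'$ for the family of all sums $x+x'$ with $x\in X$, $x'\in X'$. Every computed sum keeps pointers to its summands.

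The *hull* of a list is its lower convex hull, with mass on the horizontal axis. It is stored as the list of its vertices. The *width* of an edge is the difference between the masses of its ends. The hull of $X+X'$ is obtained by merging the edges of the two hulls by slope, so it has at most $|X|+|X'|-1$ vertices.

We say that $X$ *$(\Gamma,\delta)$-brackets* a point $z$ if there is a convex combination $\bar z$ of points of $X$, each having mass within $\Gamma$ of $m(z)$, such that

$$\ell(\bar z)\le\ell(z)\quad\text{and}\quad|m(\bar z)-m(z)|\le\delta.$$

**Proposition 2.1.**

*(a) If $X$ $(\Gamma,\delta)$-brackets $z$, then so does a sublist of at most two points. One of them has load at most $\ell(z)$ and mass within $\Gamma$ of $m(z)$.*

*(b) If $X$ $(\Gamma,\delta)$-brackets $z$, and $X'$ $(\Gamma',\delta')$-brackets every point of $X$, then $X'$ $(\Gamma+\Gamma',\delta+\delta')$-brackets $z$.*

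*(c) If $X_t$ $(\Gamma,\delta_t)$-brackets $z_t$ for $t=1,\dots,k$, and $\delta=\sum\delta_t$, then $\sum X_t$ $(2\Gamma+\delta,\delta)$-brackets $\sum z_t$.*

**Proof.** For (c), restrict each $X_t$ to the points with mass within $\Gamma$ of $m(z_t)$. Consider the linear program that chooses a convex combination from each list, with total mass $\sum m(\bar z_t)$ and least total load. Its value is at most $\sum\ell(z_t)$. It has $k+1$ equations, so a basic optimal solution has at most $k+1$ positive variables, and each list needs at least one. This solution is therefore a convex combination of two points of $\sum X_t$ that differ in at most one summand. Their masses differ by at most $2\Gamma$, which proves (c).

The same program with $k=1$ gives (a). Part (b) follows by composing the convex combinations. □

Now fix a number $\Delta>0$. A *block* of a list consists of its points with mass in one interval $[i\Delta,(i+1)\Delta)$, $i=0,1,\dots$. A point is *light* if its mass is less than $\Delta$, and *heavy* otherwise. The *scales* are the numbers $\Delta,2\Delta,4\Delta,\dots$. A heavy point has scale $p$ if its mass lies in $[p,2p)$.

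**Proposition 2.2.** *Let $0<\theta\le\Delta\le Q$ and $\mu(X)\le Q$. In $\tilde O(|X|)$ time one can find a sublist of size $\tilde O(Q/\sqrt{\Delta\theta})$ that $(\Delta,\theta)$-brackets every point of $X$.*

We call this operation *thinning with precision $\theta$*.

**Proof.** Take the hull of each of the $O(Q/\Delta)$ blocks. Let $\eta$ be the largest power of $1/2$ with $\eta^2\le\theta/\Delta$. A *run* is either a single edge, or a sequence of consecutive edges of total width at most $\eta\Delta$ whose slopes are nonzero, have the same sign, and differ by a factor of at most $1+\eta$. Cut the hull greedily, from left to right, into maximal runs, and keep their endpoints. If the hull is a single point, keep it.

A run other than the last ends for one of two reasons. Either its width together with the next edge exceeds $\eta\Delta$, or its first slope and the first slope of the next run differ in sign or by a factor above $1+\eta$. The former happens at most $2/\eta$ times. The slopes increase and are ratios of integers of bounded bit length, so the latter happens $\tilde O(1/\eta)$ times. This gives the size bound.

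A point $z$ of the block lies on or above a point $\hat z$ of the same mass on the hull. If $\hat z$ is a kept vertex or its run is a single edge, take $\bar z=\hat z$. Otherwise let $\bar z$ be the point on the chord of the run that has the same load as $\hat z$. Measured from the left end of the run, the masses of $\hat z$ and $\bar z$ are the same load difference divided by two averages of slopes of the run. Both are at most $\eta\Delta$, and they differ by a factor of at most $1+\eta$. Hence they differ by at most $\eta^2\Delta\le\theta$. □

The next two propositions deal with light points.

**Proposition 2.3.** *Let $G_1,\dots,G_k$ be grounded lists of total size $s$, and let $Q\ge\Delta$. In $\tilde O(s)$ time one can find grounded sublists $H_t\subseteq G_t$ of light points, with $\sum_t\mu(H_t)\le4Q$, that have the following property. If $I\subseteq\{1,\dots,k\}$, the points $y_t\in G_t$ $(t\in I)$ are light, and*

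$$\sum_{t\in I}m(y_t)+\sum_{t\notin I}\min\{\Delta,\mu(G_t)\}\le3Q,\tag{2.3}$$

*then $\sum_{t\in I}H_t$ $(\Delta,0)$-brackets $\sum_{t\in I}y_t$.*

**Proof.** Take the hull of the light points of each list. It starts at mass zero. Sort the edges of all these hulls by increasing slope. Keep the shortest initial segment of total width at least $3Q$, or all edges if there is no such segment. The kept width is at most $3Q+\Delta\le4Q$. Let $H_t$ consist of the first vertex of the $t$th hull and the ends of its kept edges.

Among convex combinations from the hulls indexed by $I$ with total mass $\sum_I m(y_t)$, the least load is attained by starting at the first vertices and adding edges in order of slope, the last one fractionally. This load is at most $\sum_I\ell(y_t)$. If some edges were not kept, then by (2.3) the kept edges belonging to $I$ have total width at least $\sum_I m(y_t)$. So only kept edges are used. Rounding the last edge down and up gives two points that form the bracket. □

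We call $H_t$ the *chain* of $G_t$. A point of $G_t$ is *standard* if it is heavy or belongs to $H_t$.

**Proposition 2.4.** *Let $X$ be a list of heavy points, $H$ a nonempty list of light points, and $\alpha>0$. There is a list $X\odot H\subseteq X+H$, of size at most $|X|+\tilde O(\mu(H)/(\alpha\Delta))$, that $(2\Delta,\alpha m(x))$-brackets $x+y$ for all $x\in X$ and $y\in H$. It can be computed in $\tilde O(|X|+|H|+\mu(H)/(\alpha\Delta))$ time.*

**Proof.** For each scale $p$ occurring in $X$, form $H_p$ by keeping a point of $H$ of least load in each occupied mass interval $[i\alpha p,(i+1)\alpha p)$. Then $|H_p|-1\le\mu(H)/(\alpha p)$. For each nonempty block $X'$ of scale $p$, put the hull of $X'+H_p$ into $X\odot H$. It has at most $|X'|+\mu(H)/(\alpha p)$ vertices, and there are at most $p/\Delta$ such blocks. Summing over the scales gives the size and time bounds.

Let $x\in X'$, and let $y'$ be the point kept in the interval of $y$. The hull passes through or below $x+y'$, whose load is at most $\ell(x+y)$ and whose mass is within $\alpha p\le\alpha m(x)$ of $m(x+y)$. All points of $X'+H_p$ have mass within $2\Delta$ of $m(x+y)$. □

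For grounded lists $G,G'$ with chains $H,H'$ and heavy parts $G_+,G'_+$, define

$$G\oplus G'=\operatorname{hull}(H+H')\ \cup\ (G_+\odot H')\ \cup\ (G'_+\odot H).$$

This list is grounded, and

$$|G\oplus G'|\le|G|+|G'|+\tilde O\!\left(\frac{\mu(H)+\mu(H')}{\alpha\Delta}\right).\tag{2.4}$$

It $(2\Delta,\alpha m(y+y'))$-brackets $y+y'$ whenever $y\in G$ and $y'\in G'$ are standard and not both heavy. The coefficient of $|G|+|G'|$ in (2.4) is 1, so list sizes grow only additively when the operation is repeated.

### 2.2. Summing many lists

We need a subroutine for choosing one point from each of several lists. Its input consists of $k$ grounded lists of total size $s$, and numbers $0<\delta\le\Gamma\le q$. The parameters set in Step 0 are local to it.

**The Random Pairing Algorithm**

*Step 0:* Let $h=\lceil\log_2k\rceil$, and add lists $\{(0,0)\}$ until there are $2^h$ lists. Set $\kappa=8(h+1)$, $Q=4q$, $\Delta=\Gamma/\kappa$, $\delta_0=\delta/\kappa$ and $\alpha=\delta_0/Q$.

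*Step 1:* Delete all points of mass above $Q$. Let $k$ be the current number of lists. If $k=1$, thin the list with precision $\delta_0$, output it and stop.

*Step 2:* Compute the chains by Proposition 2.3. Pair the lists by a uniformly random perfect matching.

*Step 3:* Replace each pair $G,G'$ by $G\oplus G'$ together with the following sums. For all scales $p,p'\le Q$ with $kpp'\le\kappa Q^2$, thin the points of scale $p$ in $G$ and the points of scale $p'$ in $G'$, both with precision

$$\theta=\delta_0\,\frac{kpp'}{\kappa Q^2},$$

and include the whole sum of the two thinned lists. Go to Step 1.

**Proposition 2.5.** *The algorithm takes $\tilde O(s+q^2/(\Gamma\delta))$ time. It outputs $\tilde O(q/\sqrt{\Gamma\delta})$ points of the sum of the input lists, all of mass at most $4q$. Any fixed point $z$ of this sum with $m(z)\le3q$ is $(\Gamma,\delta)$-bracketed by the output with probability at least $3/4$.*

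**Proof.** The sum of two thinned lists in Step 3 has $\tilde O(pp'/(\Delta\theta))=\tilde O(Q^2/(k\Delta\delta_0))$ points, and there are $k/2$ pairs. By this and (2.4), an iteration increases the total size by $\tilde O(Q^2/(\Delta\delta_0))$. The time bound follows, and Proposition 2.2 bounds the size of the output.

We show that after $i$ iterations, except with probability $2i/\kappa$, the sum of the current lists $(8i\Delta,3i\delta_0)$-brackets $z$. All sums used in this argument have mass at most $3q+\Gamma\le Q$, so their summands survive Step 1.

Assume that the bracket holds after $i$ iterations. For each point of the bracket, apply Proposition 2.3 to its light summands. Condition (2.3) holds because every other summand has mass at least $\Delta$. By Proposition 2.1(a),(b), $z$ is $((8i+1)\Delta,3i\delta_0)$-bracketed by two sums of standard points. We fix these two sums before the matching is drawn.

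Let $\sum y_t$ be one of them. Two given lists are matched with probability $1/(k-1)$, so

$$\mathbb E\sum_{\{t,t'\}\text{ matched}}m(y_t)m(y_{t'})\le\frac{Q^2}{2(k-1)}\le\frac{Q^2}{k}.$$

By Markov's inequality, with probability at least $1-2/\kappa$ the sum on the left is at most $\kappa Q^2/k$ in both cases. Suppose this happens.

Then the scales of every matched pair of heavy points are treated in Step 3, and the corresponding values of $\theta$ add up to at most $\delta_0$. The sum of such a pair is $(2\Delta,2\theta)$-bracketed by its new list. The sum of any other matched pair is $(2\Delta,\alpha m(y_t+y_{t'}))$-bracketed. All the second parameters add up to at most $3\delta_0\le3\Delta$. By Proposition 2.1(c), the sum of the new lists $(7\Delta,3\delta_0)$-brackets $\sum y_t$. Part (b) completes the induction.

The final thinning adds $(\Delta,\delta_0)$. We have $(8h+1)\Delta\le\Gamma$, $(3h+1)\delta_0\le\delta$ and $2h/\kappa\le1/4$. □

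Among the input points that make up an output point, at most four have mass at least $q$. They are found in $O(h+1)$ time by following only those pointers that lead to points of mass at least $q$.

### 2.3. Shortlists

In this subsection and the next, $Q=2^j\Delta$ for a positive integer $j$, and $\Lambda=j+1+\lceil\log_2n\rceil$. There are at most $\Lambda$ scales up to $Q$. We assume that $30\Lambda^2\Delta\le Q$.

The input of the following algorithm is a scale $p\le Q$ and grounded lists $G_1,\dots,G_k$ of total size $s$, where $k\le n$. It builds *shortlists* $W_t^p\subseteq G_t$.

**The Shortlist Algorithm**

*Step 0:* Start with empty shortlists. For $q=p,p/2,\dots,\Delta$ in turn, perform Steps 1–3 a total of $6\Lambda$ times. We call these executions the *trials* of *phase* $q$.

*Step 1:* Put each index $t$ with $\mu(G_t)\ge q$ into one of $32Q/q$ buckets, uniformly and independently.

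*Step 2:* Run the Random Pairing Algorithm on the lists of each nonempty bucket, with parameters $q$, $\Gamma=\Delta$ and $\delta=\Delta p/Q$.

*Step 3:* For every output point, find the input points of mass at least $q$ that it uses. Add each to the shortlist of its own list.

In the next proposition, $I$ indexes the lists in which we are free to change a solution. The algorithm knows neither $I$ nor $K$.

**Proposition 2.6.** *The algorithm takes $\tilde O(s+(Q/\Delta)^2)$ time, and*

$$\sum_t|W_t^p|=\tilde O\big((Q/\Delta)\sqrt{Q/p}\big).\tag{2.5}$$

*Fix in advance sets $K\subseteq I\subseteq\{1,\dots,k\}$ and points $y_t\in G_t$ $(t\in I)$, each of mass less than $2p$, such that*

$$\sum_{t\in I}m(y_t)\le Q,\qquad|K|\le Q/p,\qquad\sum_{t\notin I}\min\{p,\mu(G_t)\}\le3Q.\tag{2.6}$$

*With probability at least $1-2^{-4\Lambda}$ there are points $y'_t\in G_t$ $(t\in I)$ such that*

*(i) $\sum\ell(y'_t)\le\sum\ell(y_t)$ and $|\sum m(y'_t)-\sum m(y_t)|\le30\Lambda^2\Delta$;*

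*(ii) $y'_t\in W_t^p$ whenever $m(y'_t)\ge p$, and whenever $t\in K$ and $y'_t$ is heavy.*

**Proof.** By Proposition 2.5, a trial takes $\tilde O(s+Qq/(\Delta\delta))$ time and adds $\tilde O(Q/\sqrt{\Delta\delta})$ points. Since $q\le p$ and $\delta=\Delta p/Q$, the time and size bounds follow.

We modify the points $y_t$ after each trial. A modification will not increase their total load, and will change their total mass by at most $5\Delta$. There are at most $6\Lambda^2$ trials. So (i) will hold, and the total mass never exceeds $2Q$.

Call $t\in I$ *watched* if $t\in K$ or $m(y_t)\ge p$. At most $3Q/p$ indices are watched at any time. In phase $q$, a watched index is *pending* if $m(y_t)\ge q$ and $y_t$ is not in the current shortlist $W_t^p$. We show that, with the stated probability, each phase ends with no pending index. For the last phase this is (ii).

Suppose the earlier phases ended in this way. Then every pending index has $m(y_t)<2q$ at the start of phase $q$; for $q=p$ this is a hypothesis. In a trial, call a pending index *lucky* if

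1. its bucket contains no other watched index and no index outside $I$;
2. the points $y_{t'}$ of the other indices in its bucket have total mass at most $q$;
3. the output for its bucket $(\Delta,\delta)$-brackets the sum of all the points $y_{t'}$ in the bucket.

Condition on the earlier trials. By (2.6), at most $3Q/q$ indices outside $I$ are put into buckets. At most $3Q/q$ indices are watched. Hence condition 1 fails with probability at most $6/32$. By Markov's inequality, condition 2 fails with probability at most $2/32$. If both hold, the points of the bucket have total mass at most $3q$, and condition 3 fails with probability at most $1/4$. So a pending index is lucky with probability at least $1/2$.

The lucky indices lie in distinct buckets, and there are at most $3Q/p$ of them. By Proposition 2.1(c),(a), we can replace the points in all these buckets simultaneously, using the summands of one output point per bucket. The total load does not increase, and the total mass changes by at most $2\Delta+(3Q/p)\delta=5\Delta$.

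By Step 3, every index in these buckets now has $m(y_t)<q$ or $y_t\in W_t^p$, so none of them is pending. All other points are unchanged. Thus no index becomes pending during the phase, and an index that remains pending keeps its point.

It follows that the phase ends with a pending index with probability at most $n2^{-6\Lambda}$. Summing over the phases gives at most $\Lambda n2^{-6\Lambda}\le2^{-4\Lambda}$. □

### 2.4. A randomized approximation scheme

We return to (2.1). Set $Q=2R$, and let $j$ be the least positive integer for which

$$38\Lambda^5\Delta\le\tau,\qquad\text{where }\Delta=Q/2^j.\tag{2.7}$$

Then $Q/\Delta=\tilde O(R/\tau)$, and the assumption of Section 2.3 holds. Delete all nodes of mass at least $Q$, since no optimal solution uses them.

By (2.2), a node of scale $p$ has at most one child of scale $p$. The nodes of one scale therefore form downward paths, which we call *spines*. Masses do not increase downward, so the subtrees rooted at the tops of different spines of one scale are disjoint. We also add an artificial root above the forest and regard it as one last spine. It cannot be selected.

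The algorithm works upward. It describes each maximal subtree processed so far by a sequence of *slots*. A slot is a pair $(G,C)$, where $G$ is a grounded list and $C$ is a possibly empty list of heavy points. A *legal choice* from a sequence of slots takes either

* one point from the $G$-list of every slot, or
* one point from the $C$-list of some slot, one point from the $G$-list of every earlier slot, and nothing from the later slots.

Every legal choice will describe an antichain of the subtree. A point of a $C$-list selects a node on the spine, which rules out everything below it.

**The Spine Algorithm**

*Step 0:* Describe each maximal subtree of light nodes by one slot $(G,\emptyset)$, where $G$ is the hull of the points of all its antichains. Then perform Steps 1–3 for the spines of each scale, in increasing order of scale, and finally for the artificial root.

*Step 1:* Traverse each current spine from top to bottom. At a node $u$, append the slot $(\{(0,0)\},\{z_u\})$, followed by the slots of the children of $u$ that are not on the spine. For the artificial root, take only the slots of its children.

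*Step 2:* While some current spine has more than one slot, perform the following *round* on all current spines together.

(a) Pair consecutive slots on each spine. An unpaired last slot is carried over. Write the pairs as $(G_t,C_t),(G'_t,C'_t)$, with the earlier slot first.

(b) For $p=Q,Q/2,\dots,\Delta$, run the Shortlist Algorithm on the lists $G_t$ to obtain the $W_t^p$. For $X=G'_t$ and for $X=C'_t$, form $X[p]$ by thinning the points of $X$ of mass less than $2p$ with precision $\Delta p/Q$.

(c) Apply Proposition 2.3 to the family of all lists $G_t$ and $G'_t$. Let $H_t$ be the chain of $G_t$, and set $\alpha=\Delta/Q$.

(d) Replace pair $t$ by the slot

$$G''_t=(G_t\oplus G'_t)\cup\bigcup_p\big(W_t^p+G'_t[p]\big),\qquad C''_t=C_t\cup(C'_t\odot H_t)\cup\bigcup_p\big(W_t^p+C'_t[p]\big),$$

and delete the points of mass above $Q$.

*Step 3:* Replace the remaining slot $(G,C)$ of each current spine by $(G\cup C,\emptyset)$.

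At the end, output the best point of load at most $B$ in the list of the artificial root, if there is one.

We have $G''_t\subseteq G_t+G'_t$ and $C''_t\subseteq C_t\cup(G_t+C'_t)$. Hence a legal choice after a round expands into a legal choice before it, and legal choices always describe antichains.

Call an antichain $S$ *represented* if, in each maximal processed subtree that does not lie below an unprocessed node of $S$, its part is given by a legal choice. Steps 1 and 3 do not change which antichains are represented.

**Proposition 2.7.** *Let $S$ be represented before a round, with $m(S)\le Q-36\Lambda^3\Delta$. With probability at least $1-\Lambda2^{-4\Lambda}$, some antichain $S'$ is represented after the round and satisfies*

$$\ell(S')\le\ell(S),\qquad|m(S')-m(S)|\le36\Lambda^3\Delta.$$

**Proof.** Call pair $t$ *live* if $S$ takes a point $y_t$ from $G_t$. It then also takes a point $x_t$ from $G'_t$ or from $C'_t$. Replacing either point by another point of the same list keeps the choice legal. We make three groups of replacements. None increases the load, and their mass changes add up to at most $36\Lambda^3\Delta$. In particular, the total mass stays at most $Q$.

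Call a list $G_t$ or $G'_t$ *idle* if $S$ takes no point from it. We first show that

$$\sum_{G\text{ idle}}\mu(G)\le2Q.\tag{2.8}$$

Taking the largest mass from every $G$-list of a spine is a legal choice. By (2.2), the values $\mu(G)$ on the spine therefore add up to at most the mass of its top. A spine with an idle list either contains a node $v\in S$, or lies below an unprocessed node $v\in S$. In the first case its top has mass at most $2m_v$. In the second case the tops of all current spines below $v$ have total mass at most $m_v$. Summing over $v\in S$ proves (2.8).

*Moving to the shortlists.* We go through $p=Q,Q/2,\dots,\Delta$ and give labels to live pairs. The points of a labeled pair are not changed again in this part. A pair with label $p_t$ will satisfy $m(x_t+y_t)\ge p_t$. When scale $p$ is reached, both points of every unlabeled live pair will have mass less than $2p$. This is true for $p=Q$.

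Let $I$ be the set of unlabeled live pairs, and let $K=\{t\in I:m(x_t)\ge p\}$. The first two conditions of (2.6) hold because the total mass is at most $Q$. In the third, the pairs that are not live contribute at most $2Q$ by (2.8). Each labeled pair contributes at most $p\le m(x_t+y_t)$, so together they contribute at most $Q$. These data do not depend on the random choices made for scale $p$.

Replace the points $y_t$, $t\in I$, as in Proposition 2.6. Then give the label $p$ to every $t\in I$ with $\max\{m(x_t),m(y_t)\}\ge p$. This maintains both assertions.

Over all scales, the failure probability is at most $\Lambda2^{-4\Lambda}$ and the mass changes by at most $30\Lambda^3\Delta$. Afterwards, every live pair with two heavy points is labeled and satisfies

$$y_t\in W_t^{p_t},\qquad m(x_t)<2p_t,\qquad p_t\le m(x_t+y_t).\tag{2.9}$$

*Moving to the chains.* Apply Proposition 2.3 to all light points among the $x_t$ and $y_t$. These points come from $G$-lists. In (2.3), the lists that are not idle contribute at most $Q$, and the idle lists at most $2Q$. By Proposition 2.1(a), we can replace the light points by points of the chains, changing the mass by at most $\Delta$. The new points are light, and pairs with two heavy points are unaffected.

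*Moving to the new lists.* For a live pair, let $Z_t$ be $G''_t$ if $x_t$ comes from $G'_t$, and $C''_t$ otherwise, before the deletion in (d). Then $Z_t$ $(2\Delta,\alpha m(x_t+y_t))$-brackets $x_t+y_t$. If one of the two points is light, this is the property of $\oplus$ or $\odot$. If both are heavy, it follows from (2.9), since the precision used for scale $p_t$ is $\alpha p_t$.

The second parameters add up to at most $\alpha Q=\Delta$. By Proposition 2.1(c),(a), we can replace each $x_t+y_t$ by a point of $Z_t$, changing the total mass by at most $5\Delta$. These points have mass at most $Q$ and are not deleted. A pair that is not live uses either nothing or a point of $C_t\subseteq C''_t$. The resulting choice is therefore legal. The total change of mass is at most $30\Lambda^3\Delta+6\Delta\le36\Lambda^3\Delta$. □

**Theorem 2.8.** *Assume (2.2), and let $R\ge\tau>0$. The Spine Algorithm runs in $\tilde O(n+(R/\tau)^2)$ time and never outputs an infeasible antichain. If (2.1) has optimal value at most $R$, then with probability at least $1/2$ it outputs an antichain whose mass is within $\tau$ of that value.*

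**Proof.** Start with an optimal antichain. Each hull in Step 0 $(\Delta,0)$-brackets every antichain of its subtree. By Proposition 2.1(c),(a), some represented antichain has no greater load and has mass within $2\Delta$ of the optimum.

There are at most $\Lambda^2$ rounds, and we apply Proposition 2.7 to each, conditioning on the earlier ones. By (2.7), the mass changes add up to at most $2\Delta+36\Lambda^5\Delta\le\tau\le R$. This also verifies the hypothesis on $m(S)$ in each round. The failure probability is at most $\Lambda^32^{-4\Lambda}\le1/2$.

We turn to the running time. In Step 0, store a hull by its two ends and a mergeable heap of its edges, ordered by slope. At a node $v$, merge the heaps of its children and insert the point $z_v$. By (2.2) no point lies to the right of $z_v$, so the insertion removes some edges from the right end and adds at most one. Step 0 thus takes $\tilde O(n)$ time and creates $O(n)$ points. Step 1 creates $O(n)$ more in all.

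In a round, each list $X[p]$ has size $\tilde O(\sqrt{pQ}/\Delta)$ by Proposition 2.2. By (2.5), the sums with the shortlists of scale $p$ have total size

$$\tilde O\!\left(\frac{\sqrt{pQ}}{\Delta}\cdot\frac Q\Delta\sqrt{\frac Qp}\right)=\tilde O\big((Q/\Delta)^2\big).$$

By (2.4) and Propositions 2.3 and 2.4, the other terms in (d) have total size at most that of the old lists plus $\tilde O(Q/(\alpha\Delta))=\tilde O((Q/\Delta)^2)$. Hence the total size of the lists is always $\tilde O(n+(Q/\Delta)^2)$, and this also bounds the time of a round.

The output antichain is recovered by following pointers down to the hulls of Step 0. A vertex of such a hull is the only point that minimizes $\ell-\lambda m$ for a suitable $\lambda$. An antichain attaining this minimum is found by one upward pass over the subtree. The recovery takes $\tilde O(n)$ time. □

### 2.5. A deterministic approximation scheme

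When $\varepsilon$ is small compared with $1/n$, it is better to insert the nodes one at a time, as in [11]. We then thin the lists after an exponential change of the mass coordinate.

Let $\sigma=1$ for minimization and $\sigma=-1$ for maximization. Put

$$U=1+\sum_v|\ell_v|,\qquad\Delta=\frac{\tau}{3+\lceil\ln U\rceil},\qquad\phi(z)=e^{\sigma m(z)/\Delta}.$$

Note that $\phi(z+z')=\phi(z)\phi(z')$. Number the nodes $1,\dots,n$ in depth-first preorder, and let $\nu(i)$ be the first index after the subtree of $i$.

**The Sequential Algorithm**

*Step 0:* Set $X_{n+1}=\{(0,0)\}$. Perform Steps 1 and 2 for $i=n,\dots,1$. Then output the best point of $X_1$ of load at most $B$, if there is one.

*Step 1:* Form $X_{i+1}\cup(\{z_i\}+X_{\nu(i)})$ and delete the points of mass above $2R$.

*Step 2:* For each block, let $\phi_0$ be the smaller of the values of $\phi$ at the ends of its interval, so that $1\le\phi(z)/\phi_0\le e$ in the block. Compute integers $\psi(z)$ within 1 of $n\phi(z)/\phi_0$. Apply Proposition 2.2 to the points $(\psi(z),\ell(z))$ of the block, with its parameters $Q$ and $\Delta$ equal to $4n$ and with $\theta=1$. Let $X_i$ consist of the points $z$ that are kept.

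**Theorem 2.9.** *Assume (2.2), and let $R\ge\tau>0$. The Sequential Algorithm runs in $\tilde O(n^{3/2}R/\tau)$ time and never outputs an infeasible antichain. If (2.1) has optimal value at most $R$, it outputs an antichain whose mass is within $\tau$ of that value.*

**Proof.** There are $\tilde O(R/\tau)$ blocks, and each keeps $\tilde O(\sqrt n)$ points. This gives the time bound.

For every point $z$ that enters Step 2, some convex combination of kept points has average load at most $\ell(z)$ and average $\psi$ at most $\psi(z)+1$. Its average $\phi$ is then at most $\phi(z)+3\phi_0/n\le(1+3/n)\phi(z)$. So for every $\lambda>0$ there is $z'\in X_i$ with

$$\ell(z')+\frac{\lambda}{1+3/n}\,\phi(z')\le\ell(z)+\lambda\phi(z).\tag{2.10}$$

Let $S^*$ be optimal. Start at index 1, and move from $i$ to $\nu(i)$ if $i\in S^*$, and to $i+1$ otherwise. This walk visits every node of $S^*$ and reaches $n+1$ in at most $n$ moves. Suppose $i$ is visited $k$ moves before the end. We claim that some point of $X_i$, together with the nodes of $S^*$ preceding $i$, forms an antichain $S$ with

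$$\ell(S)+(1+3/n)^{-k}\,\frac{\phi(S)}{\phi(S^*)}\le\ell(S^*)+1.\tag{2.11}$$

First note what (2.11) implies. Loads are integers and $\phi>0$, so $\ell(S)\le\ell(S^*)$ and $S$ is feasible. Also $\phi(S)/\phi(S^*)\le e^3U$. Together with the optimality of $S^*$, this gives

$$0\le\sigma\big(m(S)-m(S^*)\big)\le\Delta(3+\ln U)\le\tau.$$

In particular $m(S)\le2R$.

The claim holds for $k=0$ with $S=S^*$. Suppose it holds, with an antichain $S$, for the index visited after $i$. The part of $S$ with indices at least $i$ is formed in Step 1 for $i$, and it is not deleted, since $m(S)\le2R$. As $\phi$ is multiplicative, (2.10) lets us replace this part by a point of $X_i$ while increasing $k$ by one in (2.11). This proves the claim, and the case $i=1$ proves the theorem. □

## 3. The unrestricted model

A centroid decomposition reduces (1.1) and (1.2) to $n$ rooted models. We cannot spend $1/\varepsilon^2$ time on each of them, so we show that their ranges $R$ can be chosen with a small sum.

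Direct each edge $uv$ toward $v$ if $D(u,v)>D(v,u)$, breaking ties arbitrarily. Let $r$ be a node with no outgoing edge. Root $T$ at $r$, and set $F_0=F(\{r\})$. For a subtree $P$, let $\gamma(P)$ be the sum of $g(\text{parent},\text{child})$ over its edges. Then $\gamma(T)=F_0$.

**Proposition 3.1.**

*(a) If $r\notin Y$, then $F_0\le2F(Y)$.*

*(b) Given a rooted model $(P,c)$, one can in $O(|P|)$ time either find that it is infeasible, or find a subtree $P'$ with $c\in P'\subseteq P$ that contains an optimal solution $Y$ of the model and satisfies $F(Y)-F(P')\le2\gamma(P)$.*

**Proof.** (a) The subtree $Y$ lies in $V(r,v)$ for some neighbor $v$ of $r$, so $F(Y)\ge D(v,r)$. By the choice of $r$ we have $D(v,r)\ge D(r,v)$. By (1.3) we have $D(v,r)\ge\sum_{x\ne v}D(r,x)$. The two right-hand sides add up to $F_0$.

(b) If $c\in Y\subseteq P$, the top node $u$ of $Y$ lies on the path from $c$ to the top of $P$. Let $P^u$ consist of $u$ and its descendants in $P$. Since $u\in Y\subseteq P^u$,

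$$F(P^u)\le F(Y)\le F(\{u\})=F(P^u)+\gamma(P^u)\le F(P^u)+\gamma(P).\tag{3.1}$$

Call a node $u$ of this path *admissible* if it is the top of a feasible solution. For (1.1) this means $d(u,c)\le A$, and for (1.2) it means $L(P^u)\ge A$. If no node is admissible, the model is infeasible. Otherwise let $\Phi$ be the minimum, for (1.1), or the maximum, for (1.2), of $F(P^u)$ over the admissible nodes.

By (3.1), an optimal $Y$ has $\Phi\le F(Y)\le\Phi+\gamma(P)$, and its top $u$ has $F(P^u)\ge\Phi-\gamma(P)$. Take $P'=P^{u'}$, where $u'$ is the highest node of the path that satisfies this last inequality. Then $Y\subseteq P'$ and $F(Y)-F(P')\le2\gamma(P)$. All the quantities needed are computed in $O(|P|)$ time. □

In the following algorithm, rooted models are solved by Theorem 2.8 or by Theorem 2.9.

**The Location Algorithm**

*Step 1:* For $R=1,2,4,\dots$, up to the first value that is at least $F_0$, solve the rooted model $(T,r)$ with $\tau=\varepsilon R/2$.

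*Step 2:* Construct the centroid decomposition. Starting with $P=T$, choose a node $c$ whose removal leaves components of at most $|P|/2$ nodes, record $(P,c)$, and recurse on the components.

*Step 3:* Set $\tau=\max\{1,\varepsilon F_0\}/2$. For each feasible recorded pair $(P,c)$, find $P'$ by Proposition 3.1(b), and solve the rooted model $(P',c)$ with $R=\max\{\tau,2\gamma(P)\}$.

*Step 4:* Output the best feasible subtree among $\{r\}$, $T$ and the subtrees found.

**Theorem 3.2.** *Consider the discrete problem (1.1) or (1.2) with integer data bounded by $M$, and let $0<\varepsilon\le1$. Let $\tilde O$ suppress factors polynomial in $\log(nM/\varepsilon)$.*

*(a) For $0<\beta\le1/2$, a randomized algorithm with running time $\tilde O((n+1/\varepsilon^2)\log(1/\beta))$ returns a feasible subtree, which is $\varepsilon$-optimal with probability at least $1-\beta$.*

*(b) A deterministic algorithm returns an $\varepsilon$-optimal subtree in $\tilde O(n^{3/2}/\varepsilon)$ time.*

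**Proof.** Let $Y^*$ be optimal. If $r\in Y^*$, then $F^*\le F_0$. Consider the first call in Step 1 with $R\ge F^*$. If $F^*>0$, it has $\tau\le\varepsilon F^*$. If $F^*=0$, it has $\tau<1$, and an error below 1 is zero by integrality.

If $r\notin Y^*$, follow the decomposition until a centroid first falls in $Y^*$. This gives a recorded pair with $c\in Y^*\subseteq P$. By Proposition 3.1(b), the model $(P',c)$ has optimal value $F^*$, and its form (2.1) has optimal value at most $R$. By Proposition 3.1(a), either $\tau=\varepsilon F_0/2\le\varepsilon F^*$ or $\tau<1$.

In both cases one particular call yields an $\varepsilon$-optimal subtree. It does so with probability at least $1/2$ under Theorem 2.8, and with certainty under Theorem 2.9. For (a), repeat the algorithm $\lceil\log_2(1/\beta)\rceil$ times and keep the best result.

Step 1 makes $\tilde O(1)$ calls with $R/\tau=2/\varepsilon$. The decomposition has $O(\log n)$ levels, and the subtrees on one level are disjoint. On each level, therefore,

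$$\sum_P|P|\le n\qquad\text{and}\qquad\sum_P\frac{\gamma(P)}{\tau}\le\frac{F_0}{\tau}\le\frac2\varepsilon.$$

With Theorem 2.8, a level costs $\tilde O\big(\sum_P(|P|+(\gamma(P)/\tau)^2)\big)=\tilde O(n+1/\varepsilon^2)$. With Theorem 2.9, it costs $\tilde O(\sum_P|P|^{3/2}/\varepsilon)=\tilde O(n^{3/2}/\varepsilon)$. □

Step 1 does not use the special choice of $r$. Hence the same bounds hold when the facility must contain a prescribed node.

## 4. Final comments

The proofs use the objective only through (1.3). Suppose that $F(Y)=\sum_j f_j(d(v_j,Y))$, where each $f_j$ is nondecreasing and integer valued, and $f_j(0)=0$. Then (1.3) holds with $D(u,v)=\sum_{v_j\in V(u,v)}f_j(d(v_j,u))$. Theorem 3.2 therefore remains valid once these $2(n-1)$ numbers are known, with $M$ bounding them as well. They can always be found with $O(n^2)$ function evaluations. For the minimization of such objectives, the bound in [20] is $O(n^3/\varepsilon)$. Examples are covering penalties, and the conditional median objective of [21] with existing facilities at nodes.

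Theorem 2.8 also applies to the knapsack problem with in-tree precedence constraints [11], where a chosen node forces all its descendants to be chosen. For nonnegative integer profits, let $m_v$ and $\ell_v$ be the total profit and weight of the subtree of $v$, and try the powers of 2 for $R$. This gives a randomized $\tilde O(n+1/\varepsilon^2)$ scheme.

We have made no attempt to reduce the logarithmic factors, and they are large. We leave open whether the bound $\tilde O(n+1/\varepsilon^2)$ can be attained deterministically, and whether its exponent can be lowered. For the knapsack problem, an exponent below 2 implies a subquadratic algorithm for $(\min,+)$-convolution, and conversely such an algorithm lowers the exponent [7, 8]. We do not know whether the converse extends to trees.

## References

[1] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

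[2] A. Backurs, P. Indyk, L. Schmidt, Better approximations for tree sparsity in nearly-linear time, in Proc. SODA, 2017, pp. 2215–2229.

[3] K. Bringmann, A near-linear pseudopolynomial time algorithm for subset sum, in Proc. SODA, 2017, pp. 1073–1084.

[4] K. Bringmann, V. Nakos, A fine-grained perspective on approximating subset sum and partition, in Proc. SODA, 2021.

[5] T.M. Chan, Approximation schemes for 0-1 knapsack, in Proc. SOSA, 2018.

[6] L. Chen, J. Lian, Y. Mao, G. Zhang, A nearly quadratic-time FPTAS for knapsack, in Proc. STOC, 2024; arXiv:2308.07821.

[7] L. Chen, J. Lian, Y. Mao, G. Zhang, From convolution to knapsack approximation, arXiv:2611.22809, 2026.

[8] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, On problems equivalent to (min,+)-convolution, ACM Trans. Algorithms 15 (2019); arXiv:1702.07669.

[9] S.L. Hakimi, E.F. Schmeichel, M. Labbé, On locating path- or tree-shaped facilities on networks, Networks 23 (1993) 543–555.

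[10] W.A. Horn, Single-machine job sequencing with treelike precedence ordering and linear delay penalties, SIAM J. Appl. Math. 23 (1972) 189–202.

[11] D.S. Johnson, K.A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees, Math. Oper. Res. 8 (1983) 1–14.

[12] H. Kellerer, R. Mansini, U. Pferschy, M.G. Speranza, An efficient fully polynomial approximation scheme for the subset-sum problem, J. Comput. System Sci. 66 (2003) 349–370.

[13] S. Kumabe, T. Maehara, R. Sin'ya, Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem, arXiv:1807.04942, 2018.

[14] X. Mao, $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time, in Proc. STOC, 2024; arXiv:2308.07004.

[15] E. Minieka, The optimal location of a path or tree in a tree network, Networks 15 (1985) 309–321.

[16] R. Rabinovitch, A. Tamir, On a tree-shaped facility location problem of Minieka, Networks 22 (1992) 515–522.

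[17] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992) 337–361.

[18] P. Sinha, A.A. Zoltners, The multiple-choice knapsack problem, Oper. Res. 27 (1979) 503–515.

[19] R.M. Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969) 25–38.

[20] A. Tamir, Fully polynomial approximation schemes for locating a tree-shaped facility: A generalization of the knapsack problem, Discrete Appl. Math. 87 (1998) 229–243.

[21] A. Tamir, J. Puerto, J.A. Mesa, A.M. Rodríguez-Chía, Conditional location of path and tree shaped facilities on trees, J. Algorithms 56 (2005) 50–75.

[22] T. Vaughn, Simpler algorithms for knapsack, subset sum, and min-plus convolution, arXiv:2609.37449, 2026.
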